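\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Convexity of the median in the family $t^{x-1}w(t)$:\\
a sharp comparison with the gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $w$ be a positive $C^1$-function on $(0,\infty)$ such that $-tw'(t)/w(t)$
is concave. We prove that the median and all lower quantiles of the density
proportional to $t^{x-1}w(t)$ are strictly convex in $x$ on the interior of
the parameter interval. This rests on a comparison theorem for quantiles of
every level, in which the gamma distributions are the only extremal cases.
The comparison also yields a sharp self-concordance inequality for the
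quantiles of exponentially tilted log-concave densities on the line.
\end{abstract}

\noindent
2020 {\em Mathematics Subject Classification}:\\
primary 60E05; secondary 60E15, 33B20, 26A51.

\noindent
Keywords: median, gamma distribution, exponential family, Stein kernel.
\bigskip

\section{Introduction}
Let $w$ be a positive $C^1$-function on $(0,\infty)$, and let $I$ be the
interior of the set of real $x$ for which $t^{x-1}w(t)$ is integrable. We call
$w$ a {\em weight} if $I$ is not empty. For $0<p<1$ and $x\in I$, the
$p$-quantile $q(x)$ is determined by
\begin{equation}
\label{eq:def}
\int_0^{q(x)}t^{x-1}w(t)\,dt=p\int_0^\infty t^{x-1}w(t)\,dt.
\end{equation}
For $w(t)=e^{-t}$ we write $m_p(x)$ instead of $q(x)$, so that $m=m_{1/2}$ is
the gamma median.

Berg and Pedersen proved that $0<m'<1$ in \cite{BP1} and that $m''>0$ in
\cite{BP2}; convexity along the integers is due to Alzer \cite{Alzer}. The
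proof in \cite{BP2} depends on estimates special to $e^{-t}$, and there is
little room in it, since $m(x)=x-1/3+8/(405x)+O(x^{-2})$. Later, Askitis
\cite{As} showed that beta quantiles are log-concave in the first parameter,
and Lyon \cite{L1,L2} gave bounds for the gamma and beta medians. In
\cite{LMP,PKL} the normal and gamma laws are characterized by the way a
quantile varies in an exponential family.

We ask which other weights in (\ref{eq:def}) have a convex median, a question
we have not found in the literature. The answer involves the function
$$
\Lambda(t)=-\frac{tw'(t)}{w(t)},\quad t>0.
$$
If $\Lambda$ is strictly increasing and takes the value $x-1$, then the mode
of $t^{x-1}w(t)$ is $\Lambda^{-1}(x-1)$. Concavity of $\Lambda$ thus expresses
that the mode is convex in $x$, and our first result says that the median
follows the mode.

\begin{thm}
\label{thm:convex}
Let $w$ be a weight and let $0<p\leq 1/2$.
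\begin{itemize}
\item[(i)] If $\Lambda$ is concave, then $q''(x)>0$ for all $x\in I$.
\item[(ii)] If $\Lambda$ is strictly increasing and each of the weights $w^n$,
$n=1,2,\ldots$, has a convex $p$-quantile, then $\Lambda$ is concave.
\end{itemize}
\end{thm}

Part (i) fails for every $p>1/2$, see Remark \ref{rem:p}. It applies to the
generalized inverse Gaussian weights $e^{-at-b/t}$, to the beta prime weights
$(1+t)^{-c}$ and to $e^{-at}(1+t)^{-c}$, where $a,b,c>0$. More generally it
applies to every hyperbolically completely monotone weight, since the canonical
representation in \cite[Chapter 5]{Bo} writes $\Lambda$ as a constant plus a
positive mixture of the concave functions $t$, $-1/t$, $t/(y+t)$ and
$-1/(1+yt)$, $y>0$. This class contains the densities of products of
independent gamma variables. For example, the median of a Wishart determinant
is therefore convex in the number of degrees of freedom.

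The reason behind Theorem \ref{thm:convex} is that the gamma distribution is
the worst case. The weights with affine $\Lambda$ are the functions
$Ct^ae^{-bt}$, and their quantile curves are $m_p(x+a)/b$. We shall see that
$$
v_p=m_p'/m_p
$$
is a decreasing diffeomorphism of $(0,\infty)$. Hence exactly one of these
curves is tangent to the graph of $q$ at a given point $x$. Its shape parameter
at that point is the number $S(x)>0$ given by
\begin{equation}
\label{eq:S}
\frac{q'(x)}{q(x)}=v_p(S(x)).
\end{equation}
For affine $\Lambda$ we have $S(x)=x+a$. Our main result is the following.

\begin{thm}
\label{thm:main}
Let $0<p<1$, and let $w$ be a weight for which $\Lambda$ is concave but not
affine. Then $S'(x)<1$ for all $x\in I$. Moreover, if $x_0\in I$ and
$s_0=S(x_0)$, then
\begin{equation}
\label{eq:tangent}
\frac{q(x)}{q(x_0)}>\frac{m_p(s_0+x-x_0)}{m_p(s_0)}
\end{equation}
for all $x\in I\setminus\{x_0\}$ with $s_0+x-x_0>0$. If $\Lambda$ is convex
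but not affine, then $S'>1$ and (\ref{eq:tangent}) is reversed.
\end{thm}

The theorem of \cite{BP2} is an ingredient in the proof of Theorem
\ref{thm:convex}, and we do not reprove it. Theorem \ref{thm:main} is
independent of it, and gives further information about the gamma distribution
itself.

\begin{cor}
\label{cor:gamma}
For $0<p<1$ the function $y_p=\sqrt{m_p/m_p'}$ is strictly concave on
$(0,\infty)$, and $y_p'(0_+)=(\log(1/p))^{-1/2}$.
\end{cor}

In the variable $u=\log t$ we are dealing with a natural exponential family.
When $u$ is rescaled, the gamma family degenerates to the exponential family in
one direction and to the normal family in the other. The next theorem covers
these two limits.

\begin{thm}
\label{thm:line}
Let $e^{-U}$ be a log-concave probability density on $\R$, and let $0<p<1$.
Let $Q(x)$ be the $p$-quantile of the density proportional to $e^{xu-U(u)}$,
for $x$ in the interior of the interval where this function is integrable.
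\begin{itemize}
\item[(i)] For $x_1<x_2$ we have
$$
-\frac{1}{\sqrt{\log(1/(1-p))}}\leq
\frac{Q'(x_2)^{-1/2}-Q'(x_1)^{-1/2}}{x_2-x_1}\leq\frac{1}{\sqrt{\log(1/p)}}.
$$
Each bound is attained by a one-sided exponential density.
\item[(ii)] If $U$ is finite and $C^1$ on $\R$ and $U'$ is concave, then $Q$
is convex.
\end{itemize}
\end{thm}

For the median, (i) gives $|Q''|\leq 2(\log 2)^{-1/2}(Q')^{3/2}$ wherever $Q''$
exists. The corresponding inequality for the mean, with constant $2$, is the
self-concordance inequality of Bubeck and Eldan \cite{BE}. Part (ii) is a
statement about quantiles in the spirit of the GHS inequality for the mean, as
proved by Ellis, Monroe and Newman \cite{EMN}.

\section{Proofs}
We use Stein's kernel and Stein's equation \cite{St}, together with a
sign-change argument of the kind found in Karlin and Novikoff \cite{KN}. The
proof of Theorem \ref{thm:convex} also needs two known results.

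\begin{prop}
\label{prop:known}
\begin{itemize}
\item[(a)] {\rm (\cite{BP2})} We have $m''(x)>0$ for all $x>0$.
\item[(b)] {\rm (Pr\'ekopa \cite{Pr})} If $\Phi$ is log-concave on $\R^2$, then
$u\mapsto\int\Phi(u,y)\,dy$ is log-concave.
\end{itemize}
\end{prop}

Integrals without limits are over $\R$. For $x\in I$ let $f(u)=f(x,u)$ be the
probability density proportional to $e^{xu}w(e^u)$. Its $p$-quantile is
$Q(x)=\log q(x)$, and
$$
f'(u)/f(u)=x-\Lambda(e^u).
$$
Primes on functions of $(x,u)$ refer to $u$. Let $\mu=\mu(x)$ be the mean of
$f$. The Stein kernel $V(u)=V(x,u)$ of $f$ is the positive function defined by
\begin{equation}
\label{eq:stein}
f(u)V(u)=\int_u^\infty(y-\mu)f(y)\,dy=\int_{-\infty}^u(\mu-y)f(y)\,dy.
\end{equation}
Thus $(fV)'=(\mu-u)f$. Since $I$ is open, $f$ has exponential moments, and $fV$
decays exponentially at $\pm\infty$.

The weight $e^{-bt}$ with parameter $s>0$ gives the density
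$$
k_{s,b}(u)=(be^u)^se^{-be^u}/\Gamma(s).
$$
Its mean is $\psi(s)-\log b$, where $\psi=\Gamma'/\Gamma$, and its Stein kernel
is $K_s(be^u)$, where
$$
K_s(t)=t^{-s}e^t\int_t^\infty(\log y-\psi(s))\,y^{s-1}e^{-y}\,dy.
$$
Finally, put $\sigma(u)=p$ for $u>0$ and $\sigma(u)=p-1$ for $u\leq0$.

We now list the lemmas that we need. They are proved at the end of the paper.
The formula for $Q'$ in the first one is \cite[(5)]{BP1} in the gamma case.

\begin{lemma}
\label{lemma:Q}
The function $Q$ is $C^2$. At $u=Q(x)$ we have $Q'=V$ and
$Q''=\partial_xV+VV'$. For all $u$,
\begin{equation}
\label{eq:Vx}
f(u)\,\partial_xV(u)=\int_u^\infty(V-\overline V)f\,dy,
\quad\text{where }\ \overline V=\int Vf\,dy.
\end{equation}
If $Q(x)=0$, then
\begin{equation}
\label{eq:moments}
\int\sigma f\,du=0,\qquad\int\sigma uf\,du=f(0)V(0),
\end{equation}
\begin{equation}
\label{eq:Q2}
Q''(x)=\int\sigma V\frac{f}{f(0)}\,du+V(0)V'(0).
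\end{equation}
\end{lemma}

\begin{lemma}
\label{lemma:K}
For $s,t>0$ we have
\begin{equation}
\label{eq:K}
K_s(t)=\int_0^\infty\frac{\rho_s(r)}{r+t}\,dr,\quad\text{where }\
\rho_s(r)=\int_0^1(1-z)^{s-1}e^{-rz}\,dz.
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] In each of the variables $s$ and $t$, the function $K_s(t)$ has a
negative derivative and decreases from $\infty$ to $0$.
\item[(b)] The function $v_p(s)=K_s(m_p(s))$ has a negative derivative and
decreases from $\infty$ to $0$.
\item[(c)] The function $1/K_s(t)$ is concave in $t$.
\item[(d)] The function $K_s(e^u)$ is strictly convex in $u$, with bounded
derivative.
\end{itemize}
\end{lemma}

\begin{lemma}
\label{lemma:D}
Let $D$ be an integrable $C^1$-function on $\R$ with $D(0)=0$. Suppose that
$D'=PB$, where $P>0$ and $B$ is a concave function either of $u$ or of $e^u$.
Then $uD(u)\geq0$ for all $u$.
\end{lemma}

\begin{lemma}
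\label{lemma:compare}
Let $\eps\in\{1,-1\}$, and suppose that $\eps\Lambda$ is concave but not affine
and that $Q(x)=0$. Let $k=k_{s,b}$ have Stein kernel $W$, and suppose that
$W(0)=V(0)$ and $\int_{-\infty}^0k\,du=p$. Then
\begin{equation}
\label{eq:cross}
\eps u\,(V(u)-W(u))\geq0\quad\text{for all }u,
\end{equation}
\begin{equation}
\label{eq:third}
\eps\int\sigma W\left(\frac{f}{f(0)}-\frac{k}{k(0)}\right)du>0.
\end{equation}
\end{lemma}

\begin{lemma}
\label{lemma:lower}
If $0<p\leq1/2$, then $m_p''(s)>0$ for all $s>0$.
\end{lemma}

{\it Proof of Theorem \ref{thm:main}.}
Let $\eps=1$ in the concave case and $\eps=-1$ in the convex case, and fix
$x\in I$. Replacing $w(t)$ by $w(ct)$ divides $q$ by $c$ and changes neither
$S$ nor the hypothesis. We may therefore assume that $Q(x)=0$.

Put $s=S(x)$, $b=m_p(s)$ and $k=k_{s,b}$. Then $k$ has $p$-quantile $0$, and by
(\ref{eq:S}) its Stein kernel satisfies $W(0)=v_p(s)=Q'(x)=V(0)$. We apply
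(\ref{eq:Q2}) to $w$ at $x$ and to $e^{-bt}$ at $s$, and subtract:
\begin{eqnarray*}
Q''(x)-v_p'(s)&=&\int\sigma(V-W)\frac{f}{f(0)}\,du+V(0)\,(V-W)'(0)\\
&&+\int\sigma W\left(\frac{f}{f(0)}-\frac{k}{k(0)}\right)du.
\end{eqnarray*}
After multiplication by $\eps$, the first two terms are non-negative by
(\ref{eq:cross}) and the third is positive by (\ref{eq:third}). On the other
hand, (\ref{eq:S}) gives $Q''(x)=v_p'(s)S'(x)$, and $v_p'(s)<0$. Hence
$\eps(1-S'(x))>0$.

It follows that $\eps(s_0+y-x_0-S(y))$ has the sign of $y-x_0$. Since $v_p$ is
decreasing, so does
$$
\eps\bigl(Q'(y)-v_p(s_0+y-x_0)\bigr),
$$
as long as $s_0+y-x_0>0$. Integration from $x_0$ to $x$ gives
(\ref{eq:tangent}) for $\eps=1$ and the reverse inequality for $\eps=-1$.
\hfill $\square$

\medskip
{\it Proof of Theorem \ref{thm:convex}.}
(i) We have $S'\leq1$, also when $\Lambda$ is affine. Since $v_p'<0$,
$$
\frac{q''}{q}=Q''+(Q')^2=v_p'(S)S'+v_p(S)^2\geq v_p'(S)+v_p(S)^2
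=\frac{m_p''(S)}{m_p(S)}.
$$
The right-hand side is positive by Lemma \ref{lemma:lower}.

(ii) Let $y$ belong to the range of $\Lambda$, which is an open interval. The
function $\phi(u)=yu+\log w(e^u)$ is strictly concave and has its maximum at
$\log\Lambda^{-1}(y)$. Hence $e^{n\phi}$ is integrable, and after normalization
it converges weakly to the unit mass at that point. If $q_n$ is the
$p$-quantile for $w^n$, we get $q_n(ny)\to\Lambda^{-1}(y)$. So the increasing
function $\Lambda^{-1}$ is convex, and $\Lambda$ is concave.
\hfill $\square$

\begin{rem}
\label{rem:p}
For $p>1/2$ the central limit theorem gives $m_p(x)-x\sim z\sqrt{x}$ as
$x\to\infty$, with $z>0$. A convex function that is $o(x)$ cannot tend to
$+\infty$, so $m_p$ is not convex.
\end{rem}

{\it Proof of Corollary \ref{cor:gamma}.}
By Lemma \ref{lemma:K}(b), $y_p=v_p^{-1/2}$ has a positive derivative and
$y_p(0_+)=0$. Let $0<s_1<s_2$, and put $\theta=y_p(s_1)/y_p(s_2)\in(0,1)$. The
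weight $\exp(-t^\theta)$ has the concave function $\Lambda(t)=\theta t^\theta$
and the quantile $q(x)=m_p(x/\theta)^{1/\theta}$. For this weight (\ref{eq:S})
reads
$$
y_p(S(x))=\theta y_p(x/\theta).
$$
In particular $S(\theta s_2)=s_1$. Differentiating at $x=\theta s_2$ and using
Theorem \ref{thm:main}, we get
$$
y_p'(s_2)=y_p'(s_1)S'(\theta s_2)<y_p'(s_1).
$$

Let $\ell=y_p'(0_+)\in(0,\infty]$. As $s\to0$ we have $s^2v_p(s)\to\ell^{-2}$,
so $-s\log m_p(s)\to\ell^{-2}$ by l'Hospital's rule. Now (\ref{eq:def}) gives
$$
e^{-m_p(s)}m_p(s)^s\leq p\,\Gamma(s+1)\leq m_p(s)^s,
$$
and $m_p(s)\to0$. Hence $m_p(s)^s\to p$, and $\ell^{-2}=\log(1/p)$.
\hfill $\square$

\medskip
{\it Proof of Theorem \ref{thm:line}.}
(i) It suffices to prove the upper bound, because the reflection $u\to-u$
changes $(x,p)$ into $(-x,1-p)$. Equality holds for the density $e^u$ on
$(-\infty,0)$, where $Q(x)=(\log p)/(x+1)$.

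Suppose first that $U$ is $C^2$ on $\R$ and that $e^{-\theta u}U''(u)$ is
non-increasing for some $\theta>0$. The weight
$w(t)=\exp(-U(\theta^{-1}\log t))$ then has a concave $\Lambda$, and
$\log q(x)=\theta Q(\theta x)$. By (\ref{eq:S}),
$$
Q'(\theta x)^{-1/2}=\theta y_p(S(x)).
$$
The derivative of $(Q')^{-1/2}$ at $\theta x$ is therefore $y_p'(S(x))S'(x)$.
This is at most $(\log(1/p))^{-1/2}$ by Theorem \ref{thm:main} and Corollary
\ref{cor:gamma}.

In general we may take $U$ lower semicontinuous. For large $n$ the functions
$$
A_n(u)=\inf_z\,(U(z)+n|u-z|)
$$
are convex and $n$-Lipschitz, and they increase to $U$. Let $\widetilde A_n$ be
the convolution of $A_n$ with the centred normal density of standard deviation
$n^{-2}$, and put
$$
U_n(u)=n^2\int_0^\infty e^{-n^2y}\widetilde A_n(u+y)\,dy.
$$
Then $U_n$ is smooth and convex, $|U_n-A_n|\leq2/n$, and
$$
e^{-n^2u}U_n''(u)=n^2\int_u^\infty e^{-n^2y}\widetilde A_n''(y)\,dy
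$$
is non-increasing. So the upper bound holds for the quantile $Q_n$ belonging to
$U_n$.

For each $x$ under consideration there are $c>0$ and $C$ with
$U(z)-xz\geq c|z|-C$ for all $z$. The same bound holds for $A_n$ when
$n\geq|x|+c$. Furthermore, the convex functions $U_n$ converge to $U$ locally
uniformly in the interior of the support of $e^{-U}$, which contains $Q(x)$.
The formula $Q'=V(x,Q)$ needs only that the density is positive and continuous
near $Q(x)$. Dominated convergence in (\ref{eq:stein}) now gives
$Q_n(x)\to Q(x)$ and $Q_n'(x)\to Q'(x)$, and the bound passes to the limit.

(ii) We use the weight $w(t)=e^{-U(\log t)}$. After a translation we may assume
that $Q(x)=0$. Put $v=V(0)$ and $D=f\,(V-v)$. Then
$$
D'(u)=f(u)\bigl(\mu-u-vx+vU'(u)\bigr),
$$
so $u(V(u)-v)\geq0$ by Lemma \ref{lemma:D}. By (\ref{eq:moments}) and
(\ref{eq:Q2}),
$$
Q''(x)=\int\sigma(V-v)\frac{f}{f(0)}\,du+vV'(0)\geq0.
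$$
\hfill $\square$

\medskip
{\it Proof of Lemma \ref{lemma:Q}.}
We have $\partial_xf=(u-\mu)f$ and $d\mu/dx=\int(u-\mu)^2f\,du$. The
distribution function $F(x,u)$ of $f$ is $C^2$, with $F'=f$ and
$\partial_xF=-fV$. The implicit function theorem applied to $F(x,Q(x))=p$ gives
$Q'=V(x,Q)$, and hence $Q''=\partial_xV+VV'$.

Integration by parts gives
$$
\int_u^\infty Vf\,dy=\int_u^\infty(y-\mu)^2f\,dy-(u-\mu)f(u)V(u),
$$
and in particular $\overline V=d\mu/dx$. Differentiating (\ref{eq:stein}) with
respect to $x$, we find
$$
f(u)\,\partial_xV(u)+(u-\mu)f(u)V(u)
=\int_u^\infty\bigl((y-\mu)^2-\overline V\bigr)f\,dy.
$$
These two formulas give (\ref{eq:Vx}).

If $Q(x)=0$, then
$\int\sigma gf\,du=\int_0^\infty(g-\int gf)f\,du$ whenever $gf$ is integrable.
Taking $g=1$ and $g=u$ gives (\ref{eq:moments}). Taking $g=V$ and using
(\ref{eq:Vx}) gives (\ref{eq:Q2}).
\hfill $\square$

\medskip
{\it Proof of Lemma \ref{lemma:K}.}
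Write $\rho=\rho_s$, and let $H(t)$ be the integral on the right-hand side of
(\ref{eq:K}). Both $\rho(r)$ and $r\rho'(r)$ are $O(1/r)$ at infinity. From
$\rho(r)=r^{-s}e^{-r}\int_0^ry^{s-1}e^y\,dy$ we get $r\rho'+(s+r)\rho=1$. Since
$H(t)=\int_0^\infty\rho(tr)(1+r)^{-1}dr$, it follows that
\begin{eqnarray*}
tH'(t)+(s-t)H(t)&=&\int_0^\infty\frac{r\rho'(r)+(s-t)\rho(r)}{r+t}\,dr\\
&=&\int_0^\infty\left(\frac1{r+t}-\rho(r)\right)dr\,=\,C-\log t
\end{eqnarray*}
for a constant $C$. Thus $(t^se^{-t}H)'=(C-\log t)t^{s-1}e^{-t}$. As $H$ is
$O(|\log t|)$ at $0$ and bounded at infinity, $t^se^{-t}H(t)$ vanishes at both
ends. This forces $C=\psi(s)$ and $H=K_s$.

(a) The signs of the derivatives can be read from (\ref{eq:K}). The limits $0$
follow by dominated convergence, and the limits $\infty$ follow from
$\rho_s(r)\geq e^{-r}/s$.

(b) Lemma \ref{lemma:Q} gives $v_p(s)=K_s(m_p(s))>0$, so $m_p'>0$. By (a) we
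get $v_p'<0$. The limits follow by comparing $v_p(s)$ with $K_s(m_p(1))$.

(c) By (\ref{eq:K}) and the Cauchy--Schwarz inequality,
$K_sK_s''\geq2(K_s')^2$. This is equivalent to $(1/K_s)''\leq0$.

(d) Integration by parts gives
$$
K_s(e^u)=\int_0^\infty\log(1+re^{-u})\,(-\rho'(r))\,dr.
$$
Here $-\rho'$ is positive and integrable, and $\log(1+re^{-u})$ is strictly
convex in $u$ with derivative in $(-1,0)$.
\hfill $\square$

\medskip
{\it Proof of Lemma \ref{lemma:D}.}
The function $B$ does not change sign near $\infty$ or near $-\infty$. So $D$
is monotone there, and being integrable it tends to $0$ at both ends. Since
also $D(0)=0$, the function $B$ has zeros $u_-<0<u_+$. By concavity, $B\geq0$
between them and $B\leq0$ outside. Thus $D$ is non-increasing on
$(-\infty,u_-]$, non-decreasing on $[u_-,u_+]$ and non-increasing on
$[u_+,\infty)$. As it vanishes at $-\infty$, $0$ and $\infty$, the assertion
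follows.
\hfill $\square$

\medskip
{\it Proof of Lemma \ref{lemma:compare}.}
By Lemma \ref{lemma:K}(a), for each $r>0$ there is a unique $b(r)>0$ with
$K_r(b(r))=V(0)$, and $b(r)$ is continuous and strictly decreasing. Put
$k_r=k_{r,b(r)}$, with Stein kernel $W_r$, mean $\nu(r)$, and mass $p(r)$ on
$(-\infty,0]$. Then $W_r(0)=V(0)$ for all $r$, and $k=k_s$, $p=p(s)$.

The mean $\nu(r)=\psi(r)-\log b(r)$ increases continuously from $-\infty$ to
$\infty$. The number $p(r)$ is the probability that a gamma variable with
parameter $r$ is at most $b(r)$, so it is strictly decreasing. We also put
$$
\chi_r(t)=x-\Lambda(t)-r+b(r)t,
$$
so that $(\log(f/k_r))'(u)=\chi_r(e^u)$ and $\eps\chi_r$ is convex.

{\it Step 1: if $\eps(\mu-\nu(r))\geq0$, then $\eps u(V(u)-W_r(u))\geq0$ for
all $u$.} The function $D=\eps f\,(V-W_r)$ vanishes at $0$, and it is
integrable by Lemma \ref{lemma:K}(d). Writing $fW_r=(f/k_r)\,k_rW_r$ we find
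$$
(fW_r)'=f\,\bigl(\nu(r)-u+\chi_r(e^u)W_r\bigr).
$$
Therefore
$$
D'(u)=f(u)W_r(u)\left(\frac{\eps(\mu-\nu(r))}{K_r(b(r)e^u)}
-\eps\chi_r(e^u)\right).
$$
By Lemma \ref{lemma:K}(c) the last factor is a concave function of $e^u$, and
Lemma \ref{lemma:D} applies.

{\it Step 2: proof of (\ref{eq:cross}).} By Step 1 it is enough to show that
$\eps(\mu-\nu(s))\geq0$. Choose $r$ with $\nu(r)=\mu$, and define
$$
g(u)=\frac1{k_r(u)W_r(u)}\int_{-\infty}^u
\bigl(1_{\{y\leq0\}}-p(r)\bigr)k_r(y)\,dy.
$$
This continuous function solves Stein's equation
\begin{equation}
\label{eq:steineq}
W_rg'-(u-\mu)g=1_{\{u\leq0\}}-p(r),\quad u\neq0.
\end{equation}
If $Y$ has density $k_r$, then (\ref{eq:stein}) shows that
$$
g(u)=\frac{1-p(r)}{\mu-\mathbb{E}(Y\mid Y\leq u)}\quad(u\leq0),\qquad
g(u)=\frac{p(r)}{\mathbb{E}(Y\mid Y>u)-\mu}\quad(u\geq0).
$$
So $g$ is positive, increases on $(-\infty,0]$ and decreases on $[0,\infty)$.
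In particular it is bounded, and integration by parts gives
$\int(u-\mu)gf\,du=\int Vg'f\,du$. Integrating (\ref{eq:steineq}) against $f$,
we obtain
$$
p-p(r)=\int(W_r-V)g'f\,du.
$$
Step 1 applies to this $r$, and $ug'(u)\leq0$. Hence $\eps(p(s)-p(r))\geq0$.
This means that $\eps(r-s)\geq0$, and so
$\eps(\mu-\nu(s))=\eps(\nu(r)-\nu(s))\geq0$.

{\it Step 3: proof of (\ref{eq:third}).} Put
$$
h=\eps\sigma\left(\frac{f}{f(0)}-\frac{k}{k(0)}\right),\qquad
L(u)=\eps\int_0^u\chi_s(e^y)\,dy.
$$
For $u\neq0$, $h(u)$ has the sign of $L(u)/u$. Since $\Lambda$ is not affine,
$h$ does not vanish identically. By (\ref{eq:moments}) for $f$ and for $k$,
\begin{equation}
\label{eq:orth}
\int h\,du=\int uh\,du=0.
\end{equation}

The set $N=\{L'<0\}$ is an interval, because $\eps\chi_s$ is convex. We claim
that $\{h<0\}$ is an interval too, apart from the point $0$. Suppose on the
contrary that $u_1<u_2<u_3$ are non-zero, with $h(u_1)<0$, $h(u_2)\geq0$ and
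$h(u_3)<0$. We treat the case $u_2>0$, the other being symmetric. Then
$L(u_3)<0\leq L(u_2)$, so $N$ meets $(u_2,u_3)$. Since $L(u_1)/u_1<0$, the set
$N$ also contains a point between $0$ and $u_1$. Hence $N$ contains
$[u_1^+,u_2]$, where $u_1^+=\max(u_1,0)$. This gives
$L(u_2)<L(u_1^+)\leq0$, a contradiction.

By (\ref{eq:orth}) the interval where $h<0$ is not empty, not the whole line
and not a half-line. Let $\alpha<\beta$ be its end points, and let $l$ be the
affine function that agrees with $W$ at $\alpha$ and $\beta$. By Lemma
\ref{lemma:K}(d), $W-l$ is negative on $(\alpha,\beta)$ and positive outside
$[\alpha,\beta]$. Therefore
$$
\int Wh\,du=\int(W-l)h\,du>0.
$$
\hfill $\square$

\medskip
{\it Proof of Lemma \ref{lemma:lower}.}
Fix $s>0$, and put $k=k_{s,1}$, $W(u)=K_s(e^u)$ and $t=e^u$. By Lemma
\ref{lemma:Q}, $m_p''(s)/m_p(s)=J(\log m_p(s))$ for every $p$, where
$$
J=\partial_sW+WW'+W^2.
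$$
Proposition \ref{prop:known}(a) says that $J(\log m(s))>0$. It therefore
suffices to show that if $J$ is positive at a point, then it is positive
everywhere to the left of that point.

We first show that $-W'$ is log-concave. By (\ref{eq:K}),
$$
-W'(u)=\int_0^\infty ty\,e^{-ty}R(y)\,dy,
$$
where
$$
R(y)=\int_0^1\frac{(1-z)^{s-1}}{y+z}\,dz
=(1+y)^{s-1}\int_0^1\frac{z^{s-1}}{(y+z)^s}\,dz.
$$
The second form arises from the first on replacing $1-z$ by $(1+y)z/(y+z)$.
Substitute $y=e^\eta$ and $z=e^\zeta$. The first expression for $s\geq1$, and
the second for $s<1$, is then the integral in $\zeta$ of a log-concave function
of $(\eta,\zeta)$. By Proposition \ref{prop:known}(b), $R(e^\eta)$ is
log-concave. Two more applications of the same result show that $-W'$ and
$W(u)=\int_u^\infty(-W')\,dy$ are log-concave. Thus $W''/W'$ and $W'/W$ are
non-increasing. Both are larger than $-1$, because $W'<0$ and
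$$
W+W'=\int_0^\infty\frac{r\rho_s(r)}{(r+t)^2}\,dr
$$
is positive with a negative derivative.

The relation $(kW)'=(\psi(s)-u)k$ and its derivative give
$$
W'+(s-t)W=\psi(s)-u,\qquad W''+(s-t)W'-tW=-1.
$$
From these and (\ref{eq:Vx}) we get $(kJ)'=kE$, where
$$
E=\overline W-2W+(W+W')^2+(s-1)W^2
$$
and $\overline W=\int Wk\,du$. Furthermore,
$$
E'=2WW'\left(\Bigl(1+\frac{W'}{W}\Bigr)\Bigl(1+\frac{W''}{W'}\Bigr)
-\frac1W+s-1\right).
$$
The last factor is strictly decreasing, and $WW'<0$. So $E'$ changes sign at
most once, and then from $-$ to $+$. Hence $E$ has at most two zeros and is
negative exactly on an interval.

By (\ref{eq:Vx}) and Lemma \ref{lemma:K}(d), $kJ$ tends to $0$ at $\pm\infty$.
It is therefore strictly increasing from $0$, then strictly decreasing, and
finally strictly increasing to $0$, where the first or the last stage may be
absent. It is positive during the first stage and negative during the last.
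Hence $\{J>0\}$ is a left half-line or all of $\R$, as required.
\hfill $\square$

\begin{thebibliography}{99}

\bibitem{Alzer} H. Alzer, A convexity property of the median of the gamma
distribution, {\em Statist. Probab. Lett.} {\bf 76} (2006), 1510--1513.

\bibitem{As} D. Askitis, Logarithmic concavity of the inverse incomplete beta
function with respect to the first parameter, {\em Math. Scand.} {\bf 127}
(2021), 111--130.

\bibitem{BP1} C. Berg and H. L. Pedersen, The Chen--Rubin conjecture in a
continuous setting, {\em Methods Appl. Anal.} {\bf 13} (2006), 63--88.

\bibitem{BP2} C. Berg and H. L. Pedersen, Convexity of the median in the gamma
distribution, {\em Ark. Mat.} {\bf 46} (2008), 1--6.

\bibitem{Bo} L. Bondesson, {\em Generalized Gamma Convolutions and Related
Classes of Distributions and Densities}, Lecture Notes in Statistics 76,
Springer, New York, 1992.

\bibitem{BE} S. Bubeck and R. Eldan, The entropic barrier: exponential
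families, log-concave geometry, and self-concordance, {\em Math. Oper. Res.}
{\bf 44} (2019), 264--276.

\bibitem{EMN} R. S. Ellis, J. L. Monroe and C. M. Newman, The GHS and other
correlation inequalities for a class of even ferromagnets, {\em Comm. Math.
Phys.} {\bf 46} (1976), 167--182.

\bibitem{KN} S. Karlin and A. Novikoff, Generalized convex inequalities,
{\em Pacific J. Math.} {\bf 13} (1963), 1251--1279.

\bibitem{LMP} G. Letac, L. Mattner and M. Piccioni, The medians for exponential
families and the normal law, arXiv:1708.03789.

\bibitem{L1} R. F. Lyon, Tight bounds for the median of a gamma distribution,
{\em PLoS ONE} {\bf 18} (2023), e0288601.

\bibitem{L2} R. F. Lyon, On the median of the beta distribution in relation to
the median of the gamma distribution, arXiv:2610.39202.

\bibitem{PKL} M. Piccioni, B. Ko{\l}odziejek and G. Letac, Location and scale
behaviour of the quantiles of a natural exponential family, arXiv:1810.11917.

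\bibitem{Pr} A. Pr\'ekopa, On logarithmic concave measures and functions,
{\em Acta Sci. Math. (Szeged)} {\bf 34} (1973), 335--343.

\bibitem{St} C. Stein, {\em Approximate Computation of Expectations}, Institute
of Mathematical Statistics, Hayward, CA, 1986.

\end{thebibliography}

\end{document}
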